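# A Short Proof That Quantum Computation Accelerates Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Han, Xia and Yu showed that a quantum algorithm finds the winner of an anonymous voting rule with probability at least $1-\varepsilon$ in time $\Theta(n\log(1/\varepsilon)/\mathrm{MoV})$, for $n$ votes and margin of victory $\mathrm{MoV}$. Their proof imports the error analysis of quantum phase estimation. We give a one-page proof for the same algorithm and the same parameters, starting from the definition of the circuit. Quantum counting measures the Laplacian of a cycle. The measured state satisfies the eigenvalue equation at all but two vertices, and the eigenvalue is the fraction of votes being counted. Cutting the state off near those two vertices gives the error bound. No Grover angle, eigenvector of the Grover operator, or outcome distribution is computed.

## 1 Introduction

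An election that is not close can be decided without reading every ballot. Classical sampling needs on the order of $n^2/\mathrm{MoV}^2$ votes [Bhattacharyya and Dey, 2021]. Liu et al. [2023] reduced the cost to the order of $n/\mathrm{MoV}$ by estimating the histogram of the votes with quantum counting [Brassard et al., 1998].

The speedup comes entirely from a tail bound for quantum counting, which they cite. The usual proof of that bound converts a count into an angle, works out the distribution of the estimated angle, and converts back. The voting theorem mentions no angle, which suggests a question.

**Can the speedup be proved directly in terms of the counts?**

It can. We prove the main theorem of Liu et al. (Theorem 2) and its one-round version (Theorem 1) without using any earlier result on Grover search, phase estimation or counting. The new part is the proof of Lemma 1. With a rounding step, the argument also covers anonymous rules that lack the canceling-out property assumed by Liu et al. Table 1 compares the two proofs.

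| Task | Known proof | This paper |
|---|---|---|
| Describe the Grover operator | Invariant plane, rotation angle, two eigenvectors | One identity |
| Find the outcome distribution | Mixture of two phase estimations, geometric series | Not needed |
| Bound the tail | Bound each outcome, then sum the bounds | One cutoff |
| Pass from angles to counts | Lipschitz estimate for $\sin^2$ | Not needed |
| Pass from counts to the winner | Two propositions | Triangle inequality |

*Table 1: The proof of Liu et al., including the bound they cite, and the present proof.*

**Related works and discussions.** The algorithm is due to Liu et al., and so is the outer argument by a union bound and repetition. Bhattacharyya and Dey use the same union bound for classical sampling. The standard analysis of the counting circuit is that of Cleve et al. [1998] and Brassard et al. [2002]; see Nielsen and Chuang [2010, §§5.2, 6.3]. It implies Lemma 1, so we claim no novelty for the statement of that lemma. Aaronson and Rall [2020] simplify the *circuit* by removing the Fourier transform. Their analysis needs an adaptive search, a rotation lemma and a schedule of failure probabilities.

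Our proof borrows three ideas.

- Grover iterates are governed by Chebyshev polynomials (see, e.g., Rall and Fuller [2022]). Equation (4) below is their recurrence.
- Tapering the control register improves phase estimation [van Dam et al., 2007; Imai and Hayashi, 2008; Rendon et al., 2021; Patel et al., 2024]. Those works change the state that is prepared, whereas our taper appears only in the analysis.
- Cutting off a solution of an eigenvalue equation gives an approximate eigenvector. This is the Weyl–Shnol argument of spectral theory (see Cycon et al. [1987]).

We know of no earlier analysis of the unmodified counting circuit along these lines.

## 2 Preliminaries

**VOTING.**

There are $n$ voters and a fixed number $m\ge2$ of candidates. Each vote is one of $d=m!$ rankings, and the histogram $\mathbf h$ lists how often each ranking is cast. An anonymous rule $r$ determines the winner $r(\mathbf h)$ from the histogram.

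**Margin of victory.** Let $\mathcal H$ be the set of admissible histograms, each with sum $n$. Turning $\mathbf h$ into $\mathbf h'$ takes $\frac12\|\mathbf h'-\mathbf h\|_1$ changed votes. The margin of victory is therefore
$$\mathrm{MoV}=\inf\left\{\tfrac12\|\mathbf h'-\mathbf h\|_1:\ \mathbf h'\in\mathcal H,\ r(\mathbf h')\ne r(\mathbf h)\right\}.$$
As usual, $0<\mathrm{MoV}\le n$.

**Applying the rule to an estimate.** The algorithm evaluates $r$ on vectors $\mathbf x\ge0$ that need not be admissible. We use only the following property:
$$r(\mathbf x)=r(\mathbf x')\quad\text{for some }\mathbf x'\in\mathcal H\text{ nearest to }\mathbf x\text{ in }\ell_1.\tag{1}$$
It holds in each of two settings.

- *The setting of Liu et al.* Votes may be fractional, and $r$ satisfies *canceling out*: a common shift of all entries preserves the winner. They shift $\mathbf x$ to have sum $n$ and treat the result as admissible. The shift moves $\mathbf x$ by $|n-\sum_jx_j|$, and no vector with sum $n$ is closer. This gives (1).
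- *Any anonymous rule on whole votes.* Here $\mathcal H$ consists of the nonnegative integer vectors with sum $n$, and (1) defines $r(\mathbf x)$ by rounding. Canceling out is not needed.

**QUANTUM COMPUTATION.**

**Quantum counting algorithm.** Let $N=2^t$ and $M=2^s$. Suppose $f:\{0,\dots,N-1\}\to\{0,1\}$ equals $1$ on a fraction $p$ of its domain. Define
$$\psi=\frac1{\sqrt N}\sum_x|x\rangle,\qquad O|x\rangle=(-1)^{f(x)}|x\rangle,\qquad G=(2\psi\psi^*-I)\,O.$$
With Hadamard gates and $M-1$ controlled applications of $G$, the circuit prepares
$$u=\sum_{k=0}^{M-1}|k\rangle\otimes u_k,\qquad u_k=\frac{G^k\psi}{\sqrt M}.$$
It then measures the first register in the Fourier basis $\phi_y=M^{-1/2}\sum_ke^{2\pi iky/M}|k\rangle$, where $0\le y<M$. On outcome $y$ it returns $\hat p=\sin^2(\pi y/M)$.

**Lemma 1 (Accuracy of quantum counting).** *If $0<\delta\le\frac12$, then*
$$\Pr\big[|\hat p-p|\ge\delta\big]\le\frac{6}{\delta M}.$$

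The proof is in Section 4.

**Cost model.** We follow Liu et al. The votes are held in quantum RAM, a controlled $G$ takes unit time, and evaluating $r$ on an estimate has constant cost. The Fourier transform takes $O(s^2)$ gates, so one run of the circuit takes time $\Theta(M)$. We write $\log$ for $\log_2$, and logarithms inside $\Theta(\cdot)$ are read as at least $1$.

Space bounds exclude the $t=\lceil\log n\rceil$ qubits that address the RAM. The theorems of Liu et al. must also be read this way to hold for all margins, since their circuit contains these qubits. Counting them adds $t$, which leaves the stated orders unchanged when $\mathrm{MoV}\le n^c$ for a constant $c<1$.

## 3 Quantum-Accelerated Voting Algorithm

Number the voters $0,\dots,n-1$ and put $t=\lceil\log n\rceil$. Let $f_j(x)=1$ if $x<n$ and voter $x$ casts ranking $j$, and let $f_j(x)=0$ otherwise. Then $f_j$ equals $1$ on a fraction $p_j=h_j/N$ of its domain.

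> **Algorithm 1** [Liu et al., 2023]. Parameters: $K$ and $s$.
>
> 1. Perform $K$ independent rounds. In each round, run quantum counting on $f_1,\dots,f_d$, set $\hat{\mathbf h}=N(\hat p_1,\dots,\hat p_d)$, and record $r(\hat{\mathbf h})$.
> 2. Return the winner recorded most often.

## 4 Theoretical Analysis of Quantum-Accelerated Voting

Write $\Pr[\text{correct}]$ for the probability that the output is $r(\mathbf h)$. The register size chosen by Liu et al. is
$$\sigma(\varepsilon)=2+\left\lceil t+\log\Big(\frac d{2\varepsilon}+2\Big)+\log(\pi d)-\log\mathrm{MoV}\right\rceil .$$
It satisfies
$$2^{\sigma(\varepsilon)}\ge\frac{2\pi d^2N}{\varepsilon\,\mathrm{MoV}}\qquad\text{and}\qquad 2^{\sigma(\varepsilon)}=\Theta\Big(\frac n{\varepsilon\,\mathrm{MoV}}\Big).\tag{2}$$

**Theorem 1 (One round).** *Let $0<\varepsilon<1$, and run Algorithm 1 with $K=1$ and $s=\sigma(\varepsilon)$. Then:*

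1. $\Pr[\text{correct}]\ge1-\varepsilon$;
2. *the runtime is* $\Theta\big(\frac n{\varepsilon\,\mathrm{MoV}}\big)$;
3. *the space is* $\Theta\big(\log\frac n{\varepsilon\,\mathrm{MoV}}\big)$.

**Theorem 2 (Main theorem).** *Let $0<\varepsilon<1$, and run Algorithm 1 with $K=\lfloor24\ln(1/\varepsilon)\rfloor+1$ and $s=\sigma(1/4)$. Then:*

1. $\Pr[\text{correct}]\ge1-\varepsilon$;
2. *the runtime is* $\Theta\big(\frac{n\log(1/\varepsilon)}{\mathrm{MoV}}\big)$;
3. *the space is* $\Theta\big(\log\frac{n\log(1/\varepsilon)}{\mathrm{MoV}}\big)$.

We deduce Theorem 2 from Theorem 1, deduce Theorem 1 from Lemma 1, and then prove the lemma.

*Proof of Theorem 2.* Let $F$ be the number of wrong rounds. By Theorem 1, each round is wrong with probability at most $1/4$, so $\mathbb E\,3^F\le(3/2)^K$. A wrong output requires $F\ge K/2$. By Markov's inequality, this has probability at most $(3/4)^{K/2}\le e^{-K/8}\le\varepsilon$.

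The rounds share their workspace and update a fixed number of counters. Hence the runtime is $\Theta(K2^s)$ and the space is $\Theta(s+\log K)$. Now apply (2). ∎

*Proof of Theorem 1.* A round takes time $\Theta(2^s)$ and space $\Theta(s)$, so (2) gives items 2 and 3.

Put $\delta=\mathrm{MoV}/(dN)\le\frac12$. By Lemma 1 and (2), the probability that some $j$ has $|\hat p_j-p_j|\ge\delta$ is at most
$$\frac{6d}{\delta M}=\frac{6d^2N}{M\cdot\mathrm{MoV}}\le\frac{6\varepsilon}{2\pi}<\varepsilon .$$
If there is no such $j$, then $\|\hat{\mathbf h}-\mathbf h\|_1<\mathrm{MoV}$. The histogram $\mathbf h'$ that (1) assigns to $\hat{\mathbf h}$ is at least as close to $\hat{\mathbf h}$ as $\mathbf h$ is. Therefore $\|\mathbf h'-\mathbf h\|_1<2\,\mathrm{MoV}$, and so $r(\hat{\mathbf h})=r(\mathbf h')=r(\mathbf h)$. ∎

*Proof of Lemma 1.* Identify a vector $\sum_k|k\rangle\otimes v_k$ with the sequence $(v_0,\dots,v_{M-1})$, and read subscripts modulo $M$.

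**Step 1. The circuit measures a Laplacian.** Define
$$(Lv)_k=\tfrac14(2v_k-v_{k-1}-v_{k+1}).$$
This operator multiplies every vector $\phi_y\otimes\xi$ by $\frac14\big(2-2\cos\frac{2\pi y}M\big)=\sin^2\frac{\pi y}M$. So $\hat p$ is the result of measuring the observable $L$ in the state $u$.

Let $\Pi$ project onto the eigenspaces of $L$ whose eigenvalues differ from $p$ by at least $\delta$. The probability to be bounded is $\|\Pi u\|^2$. For every vector $w$,
$$\|\Pi u\|\le\|u-w\|+\|\Pi w\|\le\|u-w\|+\frac{\|(L-p)w\|}{\delta}.\tag{3}$$

**Step 2. The equation $Lu=pu$ holds away from the two ends.** Since $\langle\psi,O\psi\rangle=1-2p$, we have $G\psi=(2-4p)\psi-O\psi$. Also $G^{-1}\psi=O(2\psi\psi^*-I)\psi=O\psi$. Adding these equations and applying $G^k/\sqrt M$ gives
$$u_{k-1}+u_{k+1}=(2-4p)\,u_k\qquad(0<k<M-1).\tag{4}$$

**Step 3. Cut off the ends.** For $0\le k<M$, set
$$w_k=\chi_ku_k,\qquad \chi_k=\min\{1,\ 2\delta k,\ 2\delta(M-1-k)\}.$$
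At most $1/\delta+2\le2/\delta$ indices have $\chi_k<1$, and every $u_k$ has squared norm $1/M$. Hence $\|u-w\|\le\sqrt{2/(\delta M)}$.

Because $\chi_0=\chi_{M-1}=0$, equation (4) multiplied by $\chi_k$ holds for *every* $k$. Therefore
$$4\big((L-p)w\big)_k=(\chi_k-\chi_{k-1})\,u_{k-1}+(\chi_k-\chi_{k+1})\,u_{k+1}.$$
The increments of $\chi$ have size at most $2\delta$. Their sizes sum to at most $2$, since $\chi$ rises and then falls within $[0,1]$. So their squares sum to at most $4\delta$. Each of the two sequences on the right thus has norm at most $2\sqrt{\delta/M}$, which gives $\|(L-p)w\|\le\sqrt{\delta/M}$.

Substituting both bounds in (3) yields
$$\|\Pi u\|^2\le\frac{(\sqrt2+1)^2}{\delta M}<\frac6{\delta M}.\qquad∎$$

This completes the proof of the main theorem.

## 5 Comparing Quantum and Classical Voting

Liu et al. pair their algorithm with a lower bound for algorithms that see only anonymous votes sampled with replacement. Section 4 does not depend on it. We include a version to make the quadratic gap self-contained.

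The arguments here are classical. The time bound is due to Wald [1945]. The space bound goes back to Hellman and Cover [1970], and we obtain it by an entrywise perturbation argument (compare O'Cinneide [1993]). We treat worst-case space and the rules that Liu et al. name. Their general hypothesis, that $r$ is the majority rule when $m=2$, does not constrain $r$ when $m>2$.

**Theorem 3.** *Let $r$ be Copeland, maximin, STV, or a positional scoring rule with a nonconstant score vector. Let $0<\ell\le n/4$, where $n/2\pm\ell$ are multiples of $m-1$. There are two profiles with $\mathrm{MoV}=\Theta(\ell)$ that have the following property. If a sampling algorithm errs with probability at most $\varepsilon\in(0,\frac12)$ on both, and $X=(1-2\varepsilon)n/\ell$, then it draws at least $X^2/8$ samples in expectation and has at least $X/8$ memory states.*

For fixed $\varepsilon$, this gives time $\Omega(n^2/\mathrm{MoV}^2)$ and space $\Omega(\log(n^2/\mathrm{MoV}^2))$.

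*Proof.* **Step 1. The profiles.** In profile $P$, a group of $n/2+\ell$ voters ranks $a$ first, and the others rank $b$ first. Each group uses the $m-1$ cyclic shifts of one order of its remaining candidates equally often. Profile $Q$ exchanges the two group sizes.

Copeland, maximin and STV elect any candidate ranked first by a strict majority. Under these rules, $a$ wins $P$ with margin at least $\ell$. Under scores $\alpha_1\ge\dots\ge\alpha_m$, candidate $a$ leads every rival by at least $2\ell(\alpha_1-\alpha_m)/(m-1)$. One changed vote reduces a lead by at most $2(\alpha_1-\alpha_m)$, so the margin is at least $\ell/(m-1)$. The same holds for $b$ in $Q$. Both margins are at most $2\ell$, since changing $2\ell$ votes turns one profile into the other.

Put $\kappa=\frac{n+2\ell}{n-2\ell}$ and $\lambda=\ln\frac{1-\varepsilon}\varepsilon$. Then $\ln\kappa\le8\ell/n$ and $\lambda\ge2(1-2\varepsilon)$.

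**Step 2. Time.** Let $T$ be the number of samples, and assume $\mathbb E_PT<\infty$. Let $D$ be the number of sampled votes with $a$ first minus the number with $b$ first. The decision to draw a sample is independent of its value, so $\mathbb E_PD=(2\ell/n)\,\mathbb E_PT$.

Set $g=\lambda$ if the output is $a$, and $g=-\lambda$ otherwise. A terminating run is $\kappa^{-D}$ times as likely under $Q$ as under $P$. Hence
$$\mathbb E_P\big[e^g\kappa^{-D}\big]\le\mathbb E_Q\,e^g\le\varepsilon e^\lambda+(1-\varepsilon)e^{-\lambda}=1.$$
Jensen's inequality gives $\ln\kappa\cdot\mathbb E_PD\ge\mathbb E_P\,g\ge(1-2\varepsilon)\lambda$. Thus $\mathbb E_PT\ge X^2/8$.

**Step 3. Space.** An algorithm with $W$ memory states is a Markov chain. Its transition probabilities $\tau_{vz}$ under $P$ and $Q$ differ by a factor of at most $\kappa$. For any nonterminal state $v$,
$$\Pr[\text{output }a]=\Pr[\text{output }a\text{ and avoid }v]+\Pr[\text{visit }v]\cdot\frac{\sum_z\tau_{vz}A_z}{\sum_z\tau_{vz}B_z}.$$
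Here $B_z$ is the probability of avoiding $v$ when starting from $z$, and $A_z$ is the probability of avoiding $v$ and outputting $a$. We read $0/0$ as $0$.

On the right, only the displayed factors $\tau_{vz}$ depend on row $v$ of the transition matrix. Switching that row from $P$ to $Q$ therefore changes $\Pr[\text{output }a]$ by a factor of at most $\kappa^2$. Switching the rows one at a time gives $1-\varepsilon\le\kappa^{2W}\varepsilon$. So $W\ge\lambda/(2\ln\kappa)\ge X/8$. ∎

## 6 Conclusions and Future Works

The guarantee for quantum-accelerated voting follows from the recurrence (4) and one cutoff. The proof also shows where the speedup arises. The error in the eigenvalue equation is confined to two vertices, and the cutoff spreads it over about $1/\delta$ of them. Taking $w=u$ in (3) would give only the sampling rate $O(1/(\delta^2M))$.

Lemma 1 is an additive bound, which is all that the voting theorem requires. Brassard et al. [2002] obtain better accuracy when $p$ is near $0$ or $1$. It would be useful to have an equally short cutoff proof of that refinement.
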